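\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\tp}{^{\top}}
\newcommand{\iv}{^{-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Global Conditioning Guarantees for Brunovsky Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

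\begin{document}
\maketitle

\begin{abstract}
A controllable linear system with independent inputs has many transformations to Brunovsky form. We confirm that the family of Yang and Jones contains them all, and optimize over it. With $g$ distinct controllability indices, one semidefinite program yields a state transformation of least spectral condition number $\kappa_\star$ if $g\le2$, the generic case, and of condition number at most $\kappa_\star^{\lceil\log_2 g\rceil}$ otherwise. For $g=3$ and four inputs, guaranteeing any exponent below $3/2$ is NP-hard. Their $\omega$-objective can have arbitrarily poor local minima, but a one-parameter family of convex programs minimizes it to any relative accuracy.
\end{abstract}

\section{Introduction}

A change of state and input coordinates, combined with state feedback, turns a controllable linear system into decoupled chains of integrators \citep{brunovsky}. This form can be used to speed up the Riccati recursion in model predictive control \citep{yoj}, provided that the change of coordinates is well conditioned. \citet{yj} constructed a parametrized family of such transformations and searched it with a local optimizer. They left open whether the family is complete and whether the search can be made global. Their method gives no bound on how far its output is from the best transformation.

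In this paper, we supply such bounds. Completeness of the family has a short proof and is close to classical results. The main contribution is the optimization, which is governed by the number $g$ of \emph{distinct} controllability indices. Let $\kappa_\star$ be the least spectral condition number of a state transformation to Brunovsky form. We give a semidefinite program (SDP) of polynomial size, with value $\gamma_\star$, whose solution can be rounded to a transformation $T$ with
\[
\gamma_\star\le\kappa_\star\le\kappa(T)\le\gamma_\star^{\,\max\{1,\lceil\log_2 g\rceil\}}.
\]
For $g\le2$ the result is a global optimum. This covers generic systems of every size and all systems with two inputs. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method is exact for all systems with $g=3$, and none even achieves an exponent below $3/2$. Finally, the smooth objective used by \citet{yj} can be minimized to any relative accuracy by convex programs, for every $g$, although its local minima can miss the optimum by an arbitrarily large factor.

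Notation: $\col(\cdot)$ stacks matrices vertically, $\blkdiag(\cdot)$ forms a block diagonal matrix, and $[k]=\{1,\dots,k\}$. The spectral (or Euclidean), Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. For a matrix of full column rank, $\kappa$ is the ratio of its extreme singular values. A \emph{list} is a finite, possibly empty, nonincreasing sequence of positive integers.

\section{Roadmap}
\begin{enumerate}[(1),start=0]
\item Section~\ref{sec:prelim} recalls what is known about Brunovsky transformations and condition number minimization, and introduces the matrix spaces used later.
\item Section~\ref{sec:param} describes all transformations, which settles the conjecture of \citet{yj}.
\item Section~\ref{sec:sdp} proves the main theorem, on the SDP and its rounding. Section~\ref{sec:hard} proves hardness for $g=3$.
\item Section~\ref{sec:omega} treats the $\omega$-objective globally, and Section~\ref{sec:example} gives a four-state system on which it has a poor local minimum.
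\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Throughout, $x^+=Ax+Bu$ is a controllable system in continuous or discrete time, with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $\rank B=m$.

\subsection{Controllability Indices and the Brunovsky Form}

Let $\mu=(\mu_1,\dots,\mu_m)$ be the list of controllability indices. It sums to $n$ and is invariant under coordinate changes and feedback. Its distinct values are $k_1>\dots>k_g$, with multiplicities $\epsilon_1,\dots,\epsilon_g$. Outside a proper algebraic set of pairs $(A,B)$, the first $n$ columns of $[B\ \ AB\ \ \cdots]$ are independent. The indices then differ by at most one, so $g\le2$ is the generic case.

The Brunovsky pair $(A_b,B_b)$ is block diagonal. Its $i$th blocks are the $\mu_i\times\mu_i$ matrix with ones on the superdiagonal and the last unit vector of $\R^{\mu_i}$. Thus $B_b\tp B_b=I$ and $B_b\tp A_b=0$. A \emph{Brunovsky transformation} is a triple $(T,F,G)$, with $T$ and $G$ invertible, such that
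\begin{equation}\label{eq:brun}
T(A+BF)T\iv=A_b,\qquad TBG=B_b.
\end{equation}
The new coordinates are given by $z=Tx$ and $u=Fx+Gv$. We write $\cT$ for the set of all $T$ that occur in \eqref{eq:brun}, and $\kappa_\star=\inf_{T\in\cT}\kappa(T)$.

\subsection{Known Families of Transformations}

The construction of \citet{luenberger} leads to one element of $\cT$ by rational linear algebra. Building on decoupling theory \citep{gilbert,amin}, \citet{yj} consider the set $\mathcal O$ of matrices $C=\col(c_i)_{i=1}^m$ such that $c_iA^aB=0$ for $0\le a\le\mu_i-2$ and $D=\col(c_iA^{\mu_i-1}B)_{i=1}^m$ is invertible. Their Theorem~2 parametrizes $\mathcal O$ linearly in staircase coordinates. Their Theorem~4 states that every $C\in\mathcal O$ gives a Brunovsky transformation
\begin{equation}\label{eq:family}
T=\col\big(\col(c_iA^a)_{a=0}^{\mu_i-1}\big)_{i=1}^m,\qquad G=D\iv,\qquad F=-D\iv\col(c_iA^{\mu_i})_{i=1}^m,
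\end{equation}
and their Conjecture~5 is the converse.

The transformations that fix $(A_b,B_b)$ were studied much earlier. They form a block triangular group, which can be written with banded Toeplitz blocks or with unimodular polynomial matrices of bounded degrees \citep{brockett,fw,mpw}.

\subsection{Condition Number Minimization}

Optimal diagonal scaling is a convex problem \citep{bm,qu}, and so is condition number minimization over suitable convex sets of positive definite matrices \citep{lupong}. \citet[Theorem~2.2]{det} prove geodesic convexity for preconditioners in an algebraic group that is closed under taking adjoints. These results do not cover our problem when $g\ge2$, because the relevant group is then triangular and is not closed under transposition.

For an invertible $k\times k$ matrix $M$, let $\omega(M)=\norm{M}_*/(k\,|\det M|^{1/k})$ \citep{dw,jung}. It satisfies the known bounds
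\begin{equation}\label{eq:omegakappa}
\omega(M)\ge1,\qquad \kappa(M)\le4\,\omega(M)^k.
\end{equation}
For $k\ge2$, the second is the arithmetic--geometric mean inequality for $\sigma_1/2,\sigma_1/2,\sigma_2,\dots,\sigma_{k-1}$, where $\sigma_1\ge\dots\ge\sigma_k$ are the singular values. Problem~(30) of \citet{yj} minimizes the logarithm of
\begin{equation}\label{eq:Omega}
\Omega(T)=\omega(T)\,\omega(D),\qquad D=G\iv=B_b\tp TB,
\end{equation}
over the family \eqref{eq:family}. They first apply an orthogonal change of state and a deadbeat feedback. The former preserves all singular values in \eqref{eq:Omega}, and the latter changes neither $\cT$ nor $D$. We may therefore work with $(A,B)$ directly.

\subsection{Chains and Banded Toeplitz Matrices}

An \emph{output chain} of length $k$ is a matrix $Y=\col(y_a)_{a=1}^k\in\R^{k\times n}$ with
\begin{equation}\label{eq:ychain}
y_aA=y_{a+1},\qquad y_aB=0\qquad(1\le a<k).
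\end{equation}
A \emph{state chain} of length $k$ is a matrix $X=[x_1\ \cdots\ x_k]\in\R^{n\times k}$ with
\begin{equation}\label{eq:xchain}
Ax_{a+1}-x_a\in\im B\qquad(a\in\mathbb Z),
\end{equation}
where $x_a=0$ for $a\notin[k]$. In particular, $x_k\in\im B$. These chains form linear spaces $\cY_k$ and $\cX_k$, whose defining equations involve no powers of $A$.

Let $\cB_{k,l}$ be the space of $k\times l$ Toeplitz matrices $[h_{b-a}]_{a,b}$ with $h_d=0$ unless $0\le d\le l-k$. If row vectors are read as coefficient vectors of polynomials in $\lambda$, in increasing degree, such a matrix acts on the right as multiplication by $\sum_dh_d\lambda^d$.

For lists $\alpha$ and $\beta$, let $\cY(\alpha)$ consist of the vertical stacks of output chains of lengths $\alpha_i$, and $\cX(\alpha)$ of the horizontal concatenations of state chains of these lengths. Let $\cB(\alpha,\beta)$ consist of the block matrices whose $(i,l)$ block lies in $\cB_{\alpha_i,\beta_l}$. We have $\cB_{k,k}=\R I_k$, and $\cB_{k,l}=\{0\}$ for $k>l$. So, once equal lengths are grouped, every $H\in\cB(\alpha,\alpha)$ is block lower triangular, and its diagonal block for the length $k$ has the form $\bar H\otimes I_k$.

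\section{Main results}

The rows of a matrix $T\in\cT$ form output chains, and the columns of $T\iv$ form state chains. Both conditions are linear. What is nonconvex is that exactly $m$ pairs of chains must multiply to the identity. We allow any number of pairs, which gives an SDP, and then remove the surplus pairs at a controlled cost.

\subsection{Complete Brunovsky Transformation Parametrization}\label{sec:param}

\begin{thm}\label{thm:param}
Fix $T_0\in\cT$. For an invertible $T\in\R^{n\times n}$, the following are equivalent:
\begin{enumerate}[(i)]
\item $T\in\cT$;
\item $T\in\cY(\mu)$;
\item $T=HT_0$ with $H\in\cB(\mu,\mu)$.
\end{enumerate}
In this case $T\iv\in\cX(\mu)$, the matrices $F$ and $G$ in \eqref{eq:brun} are unique, and $(T,F,G)$ is given by \eqref{eq:family} for exactly one $C\in\mathcal O$.
\end{thm}

The last assertion proves the conjecture of \citet{yj}. The equivalence of (i) and (iii) is the classical description of the stabilizer, and we claim no novelty for it. We need the following multiplication rules, here and in the next subsection.

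\begin{lem}\label{lem:rules}
For all lists $\alpha,\beta,\nu$,
\begin{align*}
\cB(\alpha,\beta)\,\cB(\beta,\nu)&\subseteq\cB(\alpha,\nu), &
\cB(\alpha,\beta)\,\cY(\beta)&\subseteq\cY(\alpha),\\
\cX(\alpha)\,\cB(\alpha,\beta)&\subseteq\cX(\beta), &
\cY(\alpha)\,\cX(\beta)&\subseteq\cB(\alpha,\beta).
\end{align*}
\end{lem}

The proof is in Appendix~\ref{app:rules}.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Condition (ii) says that $TA-A_bT$ and $TB$ vanish outside the last row of each chain. Equivalently,
\begin{equation}\label{eq:rows}
TA=A_bT+B_bC^*,\qquad TB=B_bD
\end{equation}
for some $C^*$ and $D$, which must then be $B_b\tp TA$ and $B_b\tp TB$. Since $TB$ has rank $m$, this $D$ is invertible. Equation \eqref{eq:brun} is \eqref{eq:rows} with $G=D\iv$ and $F=-D\iv C^*$. Hence (i) and (ii) are equivalent, and $F,G$ are unique.

Let $c_i$ be the first row of the $i$th chain of $T$. By \eqref{eq:ychain}, the rows of this chain are $c_iA^a$, and $c_iA^aB=0$ for $a\le\mu_i-2$. The $i$th rows of $D$ and $C^*$ are $c_iA^{\mu_i-1}B$ and $c_iA^{\mu_i}$. So $C\in\mathcal O$ and \eqref{eq:family} holds. The matrix $C$ is unique because it is a submatrix of $T$.

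Next, \eqref{eq:brun} gives $AT\iv-T\iv A_b=-BFT\iv$ and $T\iv B_b=BG$. Read by columns, these identities give \eqref{eq:xchain}, so $T\iv\in\cX(\mu)$. In particular $T_0\in\cY(\mu)$ and $T_0\iv\in\cX(\mu)$. By Lemma~\ref{lem:rules}, (ii) implies $TT_0\iv\in\cB(\mu,\mu)$, and (iii) implies (ii).
\end{proof}

Thus $\cT$ is the set of invertible elements of a linear space. On the unit sphere of that space, the sublevel sets of $\kappa$ are compact, and by \eqref{eq:omegakappa} so are those of $\Omega$. Both functions are scale invariant, so both attain their infima.

\subsection{Spectral Condition Number Minimization}\label{sec:sdp}

For $j\in[g]$, choose a basis $M_{j1},\dots,M_{jd_j}$ of the space of \emph{pairs of chains}
\[
\big\{\col(X,Y\tp)\ \big|\ X\in\cX_{k_j},\ Y\in\cY_{k_j}\big\}\subseteq\R^{2n\times k_j}.
\]
Note that $\sum_jd_j\le2n^2$. Consider the following SDP in the scalar $\gamma$ and the symmetric matrices $P,Q\in\R^{n\times n}$ and $Z_j\in\R^{d_j\times d_j}$:
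\begin{equation}\label{eq:sdp}
\begin{aligned}
\gamma_\star=\min\quad&\gamma\\
\text{s.t.}\quad&\sum_{j=1}^g\sum_{a,b=1}^{d_j}(Z_j)_{ab}\,M_{ja}M_{jb}\tp=\begin{bmatrix}P&I_n\\ I_n&Q\end{bmatrix},\\
&P\preceq\gamma I_n,\qquad Q\preceq\gamma I_n,\qquad Z_j\succeq0\quad(j\in[g]).
\end{aligned}
\end{equation}

\begin{thm}\label{thm:main}
Let $(A,B)$ be controllable, with $\rank B=m$ and $g$ distinct controllability indices, and put $r=\max\{1,\lceil\log_2g\rceil\}$. The minimum in \eqref{eq:sdp} is attained, and $\gamma_\star\le\kappa_\star$. Steps (a--c) below turn any feasible point with value $\gamma$ into a Brunovsky transformation with $\kappa(T)\le\gamma^r$. An optimal point therefore gives
\[
\gamma_\star\le\kappa_\star\le\kappa(T)\le\gamma_\star^{\,r}\le\kappa_\star^{\,r}.
\]
In particular, $\kappa(T)=\kappa_\star=\gamma_\star$ if $g\le2$.
\end{thm}

The rounding procedure is as follows.
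\begin{enumerate}[(a)]
\item Factor $Z_j=R_jR_j\tp$. Each column of $R_j$ is the coordinate vector of a pair of chains of length $k_j$. Collect all these pairs, in order of nonincreasing length, into matrices $X\in\cX(\alpha)$ and $Y\in\cY(\alpha)$. The equality constraint in \eqref{eq:sdp} becomes
\begin{equation}\label{eq:frame}
XY=I_n,\qquad XX\tp=P,\qquad Y\tp Y=Q.
\end{equation}
\item Form $E=YX$ and compute $V$ and $W$ from Lemma~\ref{lem:split}, with $K=\gamma$.
\item Return $T=VY$, $G=(B_b\tp TB)\iv$ and $F=-GB_b\tp TA$.
\end{enumerate}

Step (b) rests on the following lemma about idempotents.

\begin{lem}\label{lem:split}
Let $r\ge1$ be an integer, let $K\ge1$, and let the list $\alpha$ have at most $2^r$ distinct values. Suppose that $E\in\cB(\alpha,\alpha)$ satisfies $E^2=E$ and $\norm E\le K$. Then there are a list $\beta$, with sum $\rank E$ and values among those of $\alpha$, and matrices $V\in\cB(\beta,\alpha)$ and $W\in\cB(\alpha,\beta)$ such that
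\[
VEW=I,\qquad\norm V\le1,\qquad\norm W\le K^{r-1}.
\]
If $r=1$, one can take $V=W\tp$, with $W$ block diagonal and its block for each length $k$ of the form $O\otimes I_k$, where $O\tp O=I$.
\end{lem}

Appendix~\ref{app:split} gives a constructive proof that repeatedly halves the set of lengths. Every round of halving costs a factor $K$, except the last, which costs nothing. The last round treats its two diagonal blocks in opposite ways. This idea was suggested by the partial inversion used for two-block structures in controller synthesis \citep{scherer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that \eqref{eq:sdp} is a relaxation. Scale any $T\in\cT$ so that $\norm T^2=\norm{T\iv}^2=\kappa(T)$. By Theorem~\ref{thm:param}, $T=\col(Y_i)_{i=1}^m$ and $T\iv=[X_1\ \cdots\ X_m]$ with $Y_i\in\cY_{\mu_i}$ and $X_i\in\cX_{\mu_i}$. Let $\zeta_i$ be the coordinate vector of $\col(X_i,Y_i\tp)$, and put
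\begin{equation}\label{eq:ZT}
Z_j(T)=\sum_{i:\,\mu_i=k_j}\zeta_i\zeta_i\tp.
\end{equation}
Since $\sum_iX_iY_i=I_n$, this point is feasible with $P=T\iv T^{-\top}$, $Q=T\tp T$ and $\gamma=\kappa(T)$. Hence $\gamma_\star\le\kappa_\star$.

Taking traces in \eqref{eq:sdp} gives
\begin{equation}\label{eq:trace}
\sum_j\operatorname{tr}(\Gamma_jZ_j)\le2n\gamma,
\end{equation}
where $\Gamma_j\succ0$ is the Frobenius Gram matrix of the $j$th basis. The sublevel sets are therefore compact, and the minimum is attained.

We now verify the rounding. By \eqref{eq:frame}, $\norm X$ and $\norm Y$ are at most $\sqrt\gamma$, and $E=YX$ is an idempotent of rank $n$. Thus $1\le\norm E\le\gamma$. By Lemma~\ref{lem:rules}, $E\in\cB(\alpha,\alpha)$, and $\alpha$ has at most $g\le2^r$ distinct values. So Lemma~\ref{lem:split} applies. The matrices $T=VY$ and $XW$ are $n\times n$, and their product is $VEW=I$. Consequently,
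\[
T\in\cY(\beta),\qquad T\iv=XW\in\cX(\beta),\qquad
\kappa(T)\le\norm V\norm Y\norm X\norm W\le\gamma^r.
\]

It remains to show that $\beta=\mu$. Suppose that $\beta$ has $p$ entries. The last columns of the chains of $T\iv$ are $p$ independent vectors in $\im B$, so $p\le m$. The matrix $TB$ has rank $m$ and at most $p$ nonzero rows, so $p\ge m$. Now \eqref{eq:rows} holds for the Brunovsky pair with indices $\beta$, and $D$ is square and invertible. Thus $(A,B)$ is feedback equivalent to that pair, and invariance of the indices gives $\beta=\mu$. By \eqref{eq:rows}, step (c) returns a Brunovsky transformation.
\end{proof}

The theorem and its proof have several further consequences.
\begin{enumerate}[1.]
\item \emph{The whole triple can be treated at once.} The map $(x,u)\mapsto(z,v)$ has the matrix
\[
\tilde T=\begin{bmatrix}T&0\\-G\iv F&G\iv\end{bmatrix}.
\]
Consider the extended pair $\tilde A=\begin{bsmallmatrix}A&B\\0&0\end{bsmallmatrix}$, $\tilde B=\col(0,I_m)$. By \eqref{eq:ychain}, its output chains of length $k+1$ are exactly the matrices $\begin{bsmallmatrix}Y&0\\y_kA&y_kB\end{bsmallmatrix}$ with $Y\in\cY_k$. It has indices $\mu_i+1$, and by Theorem~\ref{thm:param} its state transformations are exactly the matrices $\tilde T$, up to a fixed row permutation. The number $g$ is unchanged, so Theorem~\ref{thm:main} gives the same guarantee for minimizing $\kappa(\tilde T)$.

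\item \emph{For $g\le2$, simultaneous bounds are exact.} Here the rounding replaces the factor $R_j$ by $R_jO_j$, where $O_j\tp O_j=I$. Hence $Z_j(T)=R_jO_jO_j\tp R_j\tp\preceq Z_j$. Consider the four matrices
\[
T\tp T,\qquad T\iv T^{-\top},\qquad D\tp D=B\tp T\tp TB,\qquad GG\tp,
\]
and note that $G=(B\tp B)\iv B\tp T\iv B_b$. Each of them is a sum, over the pairs of chains, of terms $NN\tp$ with $N$ linear in the pair. So each is a linear and order-preserving function of the $Z_j(T)$. Prescribed bounds on the spectral or Frobenius norms of $T$, $T\iv$, $G\iv$ and $G$ thus become linear matrix inequalities in the $Z_j$. One transformation meets all the bounds if and only if these inequalities are feasible together with $Z_j\succeq0$ and the equality in \eqref{eq:sdp}.

\item \emph{For $g\le2$, every local minimizer of $\kappa$ on $\cT$ is global.} Let $\kappa(T_1)<\kappa(T_0)$, with both matrices scaled as in the proof. Combine the pairs of chains of $T_0$, multiplied by $\sqrt{1-t}$, with those of $T_1$, multiplied by $\sqrt t$. This is a feasible point with $\gamma=(1-t)\kappa(T_0)+t\kappa(T_1)$. Its rounding $T_t$ satisfies $\kappa(T_t)<\kappa(T_0)$ for $0<t<1$. As $t\to0$, the idempotents $\bar E_j$ of Appendix~\ref{app:split} tend to $\blkdiag(I_{\epsilon_j},0)$ with constant rank. The bases $O_j$ can therefore be chosen to tend to $\col(I_{\epsilon_j},0)$, and then $T_t\to T_0$.

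\item \emph{The cost is polynomial.} For rational $(A,B)$, choose rational bases in which every element has $X=0$ or $Y=0$. For a rational $T_0\in\cT$, the point $Z_j=Z_j(T_0)+I$ with large $\gamma$ is strictly feasible, and \eqref{eq:trace} bounds the sublevel sets. All these data can be taken of polynomial bit size. The ellipsoid method \citep{gls} therefore solves \eqref{eq:sdp} to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Steps (a--c) use polynomially many arithmetic operations and square roots.
\end{enumerate}

\subsection{Hardness for Three Distinct Indices}\label{sec:hard}

For $g=3$, Theorem~\ref{thm:main} guarantees $\kappa(T)\le\kappa_\star^2$. The next result shows that some loss in the exponent is unavoidable.

\begin{thm}\label{thm:hard}
Fix $\theta<3/2$ and an integer $d\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following for all rational controllable pairs $(A,B)$, given in binary, with $m=\rank B=4$ and $g=3$:
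\begin{enumerate}[(i)]
\item compute a rational $\hat\kappa$ with $\kappa_\star\le\hat\kappa\le2^{n^d}\kappa_\star^{\,\theta}$;
\item compute a rational $T\in\cT$ with $\kappa(T)\le2^{n^d}\kappa_\star^{\,\theta}$.
\end{enumerate}
\end{thm}

We reduce from the NP-complete Subset Sum problem \citep{gj}: given positive integers $a_1,\dots,a_N$ and $s\le\sum_ia_i$, decide whether $\sum_{i\in J}a_i=s$ for some $J\subseteq[N]$. Bounds on both $T$ and $T\iv$ will force an approximate polynomial factorization, and the roots of one factor will select $J$. Polynomial divisibility is a known source of hardness \citep{plaisted}, as are simultaneous constraints on a matrix and its inverse \citep{bbk}.

The system is built in three steps.
\begin{enumerate}[(a)]
\item Put $\mu=(2N+4,\,N+3,\,2,\,2)$, so that $n=3N+11$. Identify a row vector $w\in\R^{1\times n}$ with four polynomials $(w_1,w_2,w_3,w_4)$, where $\deg w_i<\mu_i$. Write $[p]_a$ for the coefficient of $\lambda^a$ in $p$. Define
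\begin{gather*}
f=\lambda^{N+2}\prod_{i=1}^N(\lambda-a_i),\qquad u^0=(0,0,\lambda,-1),\qquad u^1=(f,0,0,-1),\\
\ell(w)=[w_2]_{N+1}-[w_3]_1-[w_4]_0+s\,[w_4]_1.
\end{gather*}
\item Define the subspaces
\begin{gather*}
\cW_0=\operatorname{span}\{u^0\},\qquad\cW_1=\operatorname{span}\{u^0,u^1\},\qquad\cW_2=\{w\mid w_1=\ell(w)f\},\\
\cW_3=\{w\mid w_1(0)=0\},\qquad\cW_4=\R^{1\times n}.
\end{gather*}
They are nested because $\ell(u^0)=0$, $\ell(u^1)=1$ and $f(0)=0$.
\item Let $\Pi_i$ be the orthogonal projector onto $\cW_i\cap\cW_{i-1}^\perp$, where $\cW_{-1}=\{0\}$. For an integer $R\ge1$, set
\begin{equation}\label{eq:instance}
T_0=\sum_{i=0}^4R^i\,\Pi_i,\qquad A=T_0\iv A_bT_0,\qquad B=T_0\iv B_b.
\end{equation}
\end{enumerate}
This pair is rational and has indices $\mu$, and $T_0\in\cT$. It can be computed in time polynomial in $\log R$ and the size of the Subset Sum instance.

\begin{lem}\label{lem:gap}
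Put $c=\prod_i(1+a_i)$, $\rho=1/(4N+4)$ and $\eta=\rho^{2N+2}/(32c^{2N+5})$. If the Subset Sum instance has a solution, then the system \eqref{eq:instance} has $\kappa_\star\le n^2c^2R^2$. Otherwise it has $\kappa_\star>\eta R^3$.
\end{lem}

The proof is in Appendix~\ref{app:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $\kappa_\star\ge1$, we may assume that $\theta$ is rational and $1\le\theta<3/2$. Let $R$ be the least power of two with $R^{3-2\theta}\ge2^{n^d}n^3c^3/\eta$. It has polynomially many bits. If the instance has a solution, an algorithm for (i) returns
\[
\hat\kappa\le2^{n^d}(ncR)^{2\theta}\le\eta R^3.
\]
Otherwise it returns $\hat\kappa\ge\kappa_\star>\eta R^3$. So it decides Subset Sum.

Given $T$ as in (ii), let $\hat\kappa$ be the product of the entrywise $\ell_1$ norms of $T$ and $T\iv$. Then $\kappa(T)\le\hat\kappa\le n^4\kappa(T)$, which solves (i) with a larger $d$.
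\end{proof}

The hard instances have exponentially large condition numbers, so this argument does not establish strong NP-hardness.

\subsection{Global Minimization of the $\omega$-Objective}\label{sec:omega}

The objective \eqref{eq:Omega} does not involve $T\iv$, and it can be minimized globally for every $g$. Fix $T_0\in\cT$. For $H\in\cB(\mu,\mu)$ with diagonal blocks $H_j\otimes I_{k_j}$, put
\[
\phi(H)=\prod_{j=1}^g|\det H_j|^{k_j/n+1/m}.
\]
Let $\mathcal K$ be the set of those $H$ for which every $H_j$ is symmetric positive definite and $\phi(H)\ge1$. It is closed, and it is convex because $\log\det$ is concave. For each $t>0$, the problem
\begin{equation}\label{eq:Pt}
\min_{H\in\mathcal K}\quad t\,\norm{HT_0}_*+t\iv\norm{HT_0B}_*
\end{equation}
is convex and coercive, so it has a minimizer $H(t)$.

\begin{thm}\label{thm:omega}
Let $\varepsilon>0$ and $\Omega_0=\Omega(T_0)$. There is an explicit set of
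\[
\left\lceil\frac{\log\big(4n\,\kappa(B)\,\Omega_0^{\,n}/m\big)}{4\arsinh\sqrt\varepsilon}\right\rceil
\]
values of $t$, at least one of which satisfies $\Omega(H(t)T_0)\le(1+\varepsilon)\min_{T\in\cT}\Omega(T)$.
\end{thm}

Replacing a product by a family of weighted sums is a standard device in multiplicative programming \citep{kk}. The additional point here is that the determinants reduce to a convex constraint.

\begin{proof}
For $T=HT_0$ we have $D=(B_b\tp HB_b)D_0$, where $D_0=B_b\tp T_0B$. The matrix $B_b\tp HB_b$ is block triangular with diagonal blocks $H_j$. Also $\norm D_*=\norm{TB}_*$ by \eqref{eq:rows}. Hence, for a constant $c_0>0$,
\[
\Omega(T)=c_0\,\norm T_*\norm{TB}_*/\phi(H).
\]
Scaling $H$ does not change $\Omega$. Neither does multiplying $H$ on the left by $\blkdiag(O_j\otimes I_{k_j})$ with orthogonal $O_j$. By the polar decomposition, there is therefore a global minimizer $T_\star=H_\star T_0$ with $H_\star\in\mathcal K$ and $\phi(H_\star)=1$.

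Put $N_1=\norm{T_\star}_*$, $N_2=\norm{T_\star B}_*$ and $t_\star=\sqrt{N_2/N_1}$. For $T=H(t)T_0$, which lies in $\cT$ by Theorem~\ref{thm:param},
\begin{equation}\label{eq:cosh}
\Omega(T)\le\frac{c_0}4\big(t\norm T_*+t\iv\norm{TB}_*\big)^2
\le\frac{c_0}4\big(tN_1+t\iv N_2\big)^2
=\Omega(T_\star)\cosh^2\!\Big(\log\frac t{t_\star}\Big).
\end{equation}
Next, $N_2\le\norm BN_1$, $N_2\ge m\,\sigma_{\min}(T_\star)\sigma_{\min}(B)$ and $N_1\le n\norm{T_\star}$. By \eqref{eq:omegakappa}, $\kappa(T_\star)\le4\Omega_0^{\,n}$. Therefore
\[
\frac{m\,\sigma_{\min}(B)}{4n\,\Omega_0^{\,n}}\le t_\star^2\le\norm B.
\]
Divide the resulting interval for $\log t_\star$ into the stated number of equal parts, and let $\log t$ run over their midpoints. One of them satisfies $|\log(t/t_\star)|\le\arsinh\sqrt\varepsilon$, and then the last factor in \eqref{eq:cosh} is at most $1+\varepsilon$.
\end{proof}

\section{An example with a poor local minimum}\label{sec:example}

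\citet{yj} propose to derive global convergence for their objective from pseudo-convexity of condition numbers. The following example shows that this objective is not pseudo-convex, even when $g=2$. Take
\begin{equation}\label{eq:example}
A=\begin{bmatrix}0&1/s&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&0\\1&0&0\\-s&1&0\\0&0&s\end{bmatrix}.
\end{equation}

\begin{prop}\label{prop:local}
For $s>24^6$, the function $\Omega$ of the system \eqref{eq:example} has a local minimizer on $\cT$ whose value is at least $s^{1/4}/18$ times the global minimum.
\end{prop}

\begin{proof}
Here $\mu=(2,1,1)$ and $\diag(s,1,1,1)\in\cT$. By Theorem~\ref{thm:param}, all transformations are given by
\[
T=\begin{bmatrix}sh&0&0&0\\0&h&0&0\\a&b&l_1&l_2\end{bmatrix},\qquad
D=\begin{bmatrix}h&0&0\\b-sl_1&l_1&sl_2\end{bmatrix},
\]
where $h\ne0$, $a,b,l_1,l_2\in\R^2$ and $L=[l_1\ l_2]$ is invertible. Up to a factor that depends only on $s$, the function $\Omega$ equals
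\[
\Psi=\norm T_*\norm D_*\,|h|^{-5/6}\,|\det L|^{-7/12}.
\]
Put $\tau=\norm D_*/\norm T_*$. Suppose that $\tau\ge1$, and scale so that $\norm T_*=1$. The norm of a column is at most the nuclear norm of the matrix, so
\[
|h|\le\frac1s,\qquad\norm{l_1}\le\frac{\norm b+\norm{b-sl_1}}s\le\frac{2\tau}s,\qquad\norm{l_2}\le\min\Big\{1,\frac\tau s\Big\}.
\]
Using $|\det L|\le\norm{l_1}\norm{l_2}$, we get
\[
\Psi\ge\tfrac12\,s^{17/12}\,\tau^{5/12}\max\{1,s/\tau\}^{7/12}.
\]
Hence $\Psi\ge s^{11/6}/2$ whenever $\tau\ge1$, and $\Psi\ge s^2/2$ when $\tau=1$.

The point $h=1/s$, $a=b=0$, $L=I$ has $\norm T_*\le4$ and $s\le\norm D_*\le3s$. There $\tau>1$ and $\Psi\le12s^{11/6}<s^2/2$. By the compactness noted after Theorem~\ref{thm:param}, $\Psi$ attains its minimum over $\{\tau\ge1\}$. The minimizer cannot have $\tau=1$, so it is a local minimizer on $\cT$. Its value is at least $s^{11/6}/2$.

On the other hand, the point $h=1/s$, $a=0$, $b=(1,0)\tp$, $L=\diag(1/s,1/s^2)$ has $D=I/s$ and $\norm T_*\le3$. There $\Psi\le9s^{19/12}$. The ratio of the two bounds is $s^{1/4}/18$.
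\end{proof}

\section{Conclusion}

The parametrization of \citet{yj} contains every Brunovsky transformation, and conditioning can be optimized over it with global guarantees. One SDP gives the least spectral condition number when there are at most two distinct controllability indices, and loses at most the exponent $\lceil\log_2g\rceil$ otherwise. The $\omega$-objective can be approximated arbitrarily well for all indices.

Several questions remain open. For $g=3$, we have only shown that the best exponent achievable in polynomial time lies between $3/2$ and $2$, assuming $\mathrm P\ne\mathrm{NP}$. We do not know whether it must grow with $g$, or whether exact minimization is hard when $m=g=3$. All our results assume exact data and exact arithmetic. A floating-point error analysis and numerical experiments are left for future work.

\begin{thebibliography}{99}

\bibitem[Amin and Elabdalla(1988)]{amin}
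Amin, M. and Elabdalla, A. (1988). Parameterization of the class of deadbeat controllers via the theory of decoupling. \emph{IEEE Trans. Automat. Control}, 33(12), 1185--1188.

\bibitem[Bjerkevik et~al.(2020)]{bbk}
Bjerkevik, H.B., Botnan, M.B., and Kerber, M. (2020). Computing the interleaving distance is NP-hard. \emph{Found. Comput. Math.}, 20, 1237--1271.

\bibitem[Braatz and Morari(1994)]{bm}
Braatz, R.D. and Morari, M. (1994). Minimizing the Euclidean condition number. \emph{SIAM J. Control Optim.}, 32(6), 1763--1768.

\bibitem[Brockett(1977)]{brockett}
Brockett, R.W. (1977). The geometry of the set of controllable linear systems. \emph{Research Reports of the Automatic Control Laboratory, Nagoya University}, 24, 1--7.

\bibitem[Brunovsk\'y(1970)]{brunovsky}
Brunovsk\'y, P. (1970). A classification of linear controllable systems. \emph{Kybernetika}, 6(3), 173--188.

\bibitem[Dennis and Wolkowicz(1993)]{dw}
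Dennis, J.E. and Wolkowicz, H. (1993). Sizing and least-change secant methods. \emph{SIAM J. Numer. Anal.}, 30(5), 1291--1314.

\bibitem[Do\u{g}an et~al.(2025)]{det}
Do\u{g}an, M.L., Erg\"ur, A., and Tsigaridas, E. (2025). Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618.

\bibitem[Fuhrmann and Willems(1979)]{fw}
Fuhrmann, P.A. and Willems, J.C. (1979). Factorization indices at infinity for rational matrix functions. \emph{Integral Equations Operator Theory}, 2, 287--301.

\bibitem[Garey and Johnson(1979)]{gj}
Garey, M.R. and Johnson, D.S. (1979). \emph{Computers and Intractability}. Freeman.

\bibitem[Gilbert(1969)]{gilbert}
Gilbert, E.G. (1969). The decoupling of multivariable systems by state feedback. \emph{SIAM J. Control}, 7(1), 50--63.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

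\bibitem[Jung et~al.(2025)]{jung}
Jung, W.L., Torregrosa-Bel\'en, D., and Wolkowicz, H. (2025). The $\omega$-condition number: applications to preconditioning and low rank generalized Jacobian updating. \emph{Comput. Optim. Appl.}

\bibitem[Konno and Kuno(1992)]{kk}
Konno, H. and Kuno, T. (1992). Linear multiplicative programming. \emph{Math. Programming}, 56, 51--64.

\bibitem[Lu and Pong(2011)]{lupong}
Lu, Z. and Pong, T.K. (2011). Minimizing condition number via convex programming. \emph{SIAM J. Matrix Anal. Appl.}, 32(4), 1193--1211.

\bibitem[Luenberger(1967)]{luenberger}
Luenberger, D. (1967). Canonical forms for linear multivariable systems. \emph{IEEE Trans. Automat. Control}, 12(3), 290--293.

\bibitem[M\"unzner and Pr\"atzel-Wolters(1979)]{mpw}
M\"unzner, H.F. and Pr\"atzel-Wolters, D. (1979). Minimal bases of polynomial modules, structural indices and Brunovsky-transformations. \emph{Internat. J. Control}, 30(2), 291--318.

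\bibitem[Plaisted(1984)]{plaisted}
Plaisted, D.A. (1984). New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.}, 31, 125--138.

\bibitem[Qu et~al.(2022)]{qu}
Qu, Z., Gao, W., Hinder, O., Ye, Y., and Zhou, Z. (2022). Optimal diagonal preconditioning. arXiv:2209.00809.

\bibitem[Scherer(2000)]{scherer}
Scherer, C.W. (2000). An efficient solution to multi-objective control problems with LMI objectives. \emph{Systems Control Lett.}, 40(1), 43--57.

\bibitem[Yang and Jones(2025)]{yj}
Yang, S. and Jones, C.N. (2025). Numerically reliable Brunovsky transformations. arXiv:2512.05910.

\bibitem[Yang et~al.(2025)]{yoj}
Yang, S., Ohtsuka, T., and Jones, C.N. (2025). Brunovsky Riccati recursion for linear model predictive control. In \emph{2025 American Control Conference}, 3367--3372.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

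By linearity it suffices to treat single blocks. The first inclusion expresses the multiplication of two polynomials, whose degree bounds add.

Let $H=[h_{b-a}]\in\cB_{k,l}$. For $Y\in\cY_l$, row $a$ of $HY$ is $\sum_{d=0}^{l-k}h_dy_{a+d}$. If $a<k$, then $a+d<l$ in every term, so $HY$ satisfies \eqref{eq:ychain}.

For $X\in\cX_k$, column $b$ of $XH$ is $\sum_{d=0}^{l-k}h_dx_{b-d}$. This expression vanishes for $b\notin[l]$. It satisfies \eqref{eq:xchain} because that condition is linear and invariant under shifts.

Finally, let $Y\in\cY_k$ and $X\in\cX_l$. For $1\le a<k$ and every integer $b$, we have $y_{a+1}x_{b+1}=y_aAx_{b+1}=y_ax_b$, because $y_aB=0$. So $y_ax_b=h_{b-a}$, where $h_d=y_1x_{1+d}=y_kx_{k+d}$. The first expression for $h_d$ vanishes when $d<0$, and the second when $d>l-k$. Hence $YX\in\cB_{k,l}$. \qed

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Split $\alpha=(\alpha^1,\alpha^2)$ so that every entry of $\alpha^1$ exceeds every entry of $\alpha^2$, and each part has at most $2^{r-1}$ distinct values. Empty lists and empty matrices are allowed. Then
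\[
E=\begin{bmatrix}E_1&0\\E_{21}&E_2\end{bmatrix},\qquad E_i\in\cB(\alpha^i,\alpha^i),\qquad E_i^2=E_i,\qquad\norm{E_i}\le K.
\]
The rank of an idempotent is its trace, so $\rank E=\rank E_1+\rank E_2$. The $(2,1)$ block of $E^2=E$ reads $E_{21}E_1+E_2E_{21}=E_{21}$. Multiplying it on the left by $E_2$ gives
\begin{equation}\label{eq:cancel}
E_2E_{21}E_1=0.
\end{equation}
We argue by induction on $r$.

Suppose that $r=1$. Each $\alpha^i$ has at most one value, so $E_i=\bar E_i\otimes I$ with $\bar E_i$ idempotent. Let the columns of $O_1$ be an orthonormal basis of $\im\bar E_1$, and let those of $O_2$ be an orthonormal basis of $\im\bar E_2\tp$. Put $W_i=O_i\otimes I$. Then $E_1W_1=W_1$ and $W_2\tp E_2=W_2\tp$. Hence $W_i\tp E_iW_i=I$, and by \eqref{eq:cancel},
\[
W_2\tp E_{21}W_1=W_2\tp E_2E_{21}E_1W_1=0.
\]
So $W=\blkdiag(W_1,W_2)$ and $V=W\tp$ have the required properties. The list $\beta$ repeats the value of $\alpha^i$ exactly $\rank\bar E_i$ times.

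Suppose that $r\ge2$. The induction hypothesis gives $\beta^i$, $V_i$ and $W_i$ with $V_iE_iW_i=I$, $\norm{V_i}\le1$ and $\norm{W_i}\le K^{r-2}$. Put
\[
\beta=(\beta^1,\beta^2),\qquad V=\blkdiag\big(V_1,\ K\iv V_2E_2\big),\qquad W=\blkdiag\big(E_1W_1,\ KW_2\big).
\]
Then $\beta$ is a list with sum $\rank E$. By Lemma~\ref{lem:rules}, $V\in\cB(\beta,\alpha)$ and $W\in\cB(\alpha,\beta)$. The norm of a block diagonal matrix is the largest norm of a block, so $\norm V\le1$ and $\norm W\le K^{r-1}$. Finally, by \eqref{eq:cancel},
\[
VEW=\begin{bmatrix}V_1E_1W_1&0\\K\iv V_2E_2E_{21}E_1W_1&V_2E_2W_2\end{bmatrix}=I.
\]
This completes the induction. \qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

The norm of a polynomial means the Euclidean norm of its coefficients. We have $c\ge s+1\ge2$, and every monic divisor of $f$ has norm at most $c$. For rows $w$ and columns $x$, the definition \eqref{eq:instance} gives
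\begin{equation}\label{eq:flag}
\begin{gathered}
\norm{wT_0}\le R^i\norm w\quad(w\in\cW_i),\qquad
\norm{wT_0}\ge R^{3}\dist(w,\cW_2),\\
\norm{T_0\iv x}\le R^{-i}\norm x\quad(x\tp\perp\cW_{i-1}).
\end{gathered}
\end{equation}
By Theorem~\ref{thm:param}, the elements of $\cT$ are the matrices $T=HT_0$ with $H=LU$, where $L$ and $U$ act on rows as multiplication by the polynomial matrices
\[
\blkdiag(h_1,h_2,H_3)\qquad\text{and}\qquad
\begin{bmatrix}1&0&0&0\\p&1&0&0\\e'&q'&1&0\\e&q&0&1\end{bmatrix}.
\]
Here $h_1,h_2$ are nonzero scalars and $H_3\in\R^{2\times2}$ is invertible. The degrees of $p,q,q'$ are at most $N+1$, and those of $e,e'$ are at most $2N+2$. The polynomial matrix of $U\iv$ has the same shape, with first column $(1,\,-p,\,q'p-e',\,qp-e)\tp$ and second column $(0,\,1,\,-q',\,-q)\tp$.

\paragraph{A solution gives a well-conditioned transformation.}
Suppose that $\sum_{i\in J}a_i=s$. Choose
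\[
q=\lambda^{N+1-|J|}\prod_{i\in J}(\lambda-a_i),\qquad q'=q/\lambda,\qquad p=f/q,\qquad e=e'=0.
\]
Then $p$ and $q$ are monic of degree $N+1$, with $p(0)=0$ and $[q]_N=-s$.

The last four rows of the $n\times n$ matrix $U$ are $(0,q',1,0)$, $(0,q,\lambda,0)$, $(0,q,0,1)$ and $(0,\lambda q,0,\lambda)$. The functional $\ell$ vanishes on each, so they lie in $\cW_2$. The rows of the second block are $\lambda^a(p,1,0,0)$, and they lie in $\cW_3$. Moreover,
\[
u^0U\iv=(0,0,\lambda,-1),\qquad u^1U\iv=(0,q,0,-1).
\]
So the columns of the first block of $U\iv$ are orthogonal to $\cW_1$, and those of the second block are orthogonal to $\cW_0$.

Take $h_1=R^{-2}$, $h_2=R\iv$ and $H_3=I$. Applying \eqref{eq:flag} to each row of $T=LUT_0$ and to each column of $T\iv=T_0\iv U\iv L\iv$ gives
\[
\norm T_F\le R^2\norm U_F,\qquad\norm{T\iv}_F\le\norm{U\iv}_F.
\]
Up to sign, every nonzero entry of $U$ or $U\iv$ is a coefficient of a monic divisor of $f$. Hence $\norm U_F$ and $\norm{U\iv}_F$ are at most $nc$, and $\kappa_\star\le n^2c^2R^2$.

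\paragraph{A well-conditioned transformation gives a solution.}
Suppose that $T=HT_0$ has $\kappa(T)\le\eta R^3$. We show that the instance has a solution. Since $\kappa_\star$ is attained, this proves the second claim. Every row $v$ satisfies $vT_0=(vH\iv)T$. So, for all rows $v$ and $v'$,
\begin{equation}\label{eq:cross}
\norm{vT_0}\,\norm{v'H\iv}\le\eta R^3\,\norm{vH\iv}\,\norm{v'T_0}.
\end{equation}

\emph{Step 1: the leading coefficients of $q$.}
In \eqref{eq:cross}, take $v=v_a=\lambda^a(e,q,0,1)$ with $a\in\{0,1\}$, and $v'=u^0$. Then $\norm{v_aH\iv}$ is the norm of the second row of $H_3\iv$. The last two components of $u^0H\iv$ are $(\lambda,-1)H_3\iv$, so
\[
\norm{u^0H\iv}\ge\norm{H_3\iv}_F\ge\norm{v_aH\iv}.
\]
Since $\norm{u^0T_0}=\sqrt2$, inequalities \eqref{eq:cross} and \eqref{eq:flag} give $\dist(v_a,\cW_2)\le\sqrt2\,\eta$.

The functional $\ell$ has norm $\sqrt{3+s^2}\le s+1\le c$. The map $w\mapsto w_1-\ell(w)f$ therefore has norm at most $1+c^2\le\sqrt2\,c^2$, and its kernel is $\cW_2$. Put
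\[
\delta=2c^2\eta,\qquad\ell_0=\ell(v_0)=[q]_{N+1}-1,\qquad\ell_1=\ell(v_1)=[q]_N+s.
\]
We obtain $\norm{e-\ell_0f}\le\delta$ and $\norm{\lambda e-\ell_1f}\le\delta$, and hence $\norm{(\ell_0\lambda-\ell_1)f}\le2\delta$. The coefficients of $\lambda^{2N+3}$ and $\lambda^{N+2}$ in this last polynomial are $\ell_0$ and $\pm\ell_1\prod_ia_i$. Thus
\begin{equation}\label{eq:lead}
|\ell_0|\le2\delta,\qquad|\ell_1|\le2\delta,\qquad\norm e\le\delta+2c\delta\le3c\delta.
\end{equation}

\emph{Step 2: an approximate factorization.}
In \eqref{eq:cross}, take $v=(1,0,0,0)$ and $v'=u^1$. Since $v\perp\cW_3$, we have $\norm{vT_0}=R^4$. Also $\norm{vH\iv}=1/|h_1|$ and $\norm{u^1T_0}\le R\norm{u^1}\le2cR$. The first component of $u^1H\iv$ is $(f-qp+e)/h_1$. Therefore $\norm{f-qp+e}\le2c\eta\le c\delta$, and by \eqref{eq:lead},
\begin{equation}\label{eq:approx}
\norm{f-qp}\le4c\delta=8c^3\eta.
\end{equation}

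\emph{Step 3: the roots of $q$.}
The roots of $f$ are integers in $[0,c-1]$. Draw a disc of radius $\rho$ around each distinct root. These discs are disjoint. On their boundaries, $|\lambda|\le c$ and $|f(\lambda)|\ge\rho^{2N+2}$. There, \eqref{eq:approx} and the Cauchy--Schwarz inequality give
\[
|f(\lambda)-q(\lambda)p(\lambda)|\le8c^3\eta\cdot2c^{2N+2}=\tfrac12\rho^{2N+2}.
\]
By Rouch\'e's theorem, $qp$ and $f$ have the same number of roots in each disc, counted with multiplicity. Since $\deg(qp)\le2N+2=\deg f$, these are all the roots of $qp$.

By \eqref{eq:lead}, $|\ell_0|<1/2$, so $q$ has degree exactly $N+1$. Its roots can be matched, each within distance $\rho$, to a submultiset of the roots of $f$. Their sum $\sigma$ therefore satisfies
\[
\Big|\sigma-\sum_{i\in J}a_i\Big|\le(N+1)\rho=\tfrac14
\]
for some $J\subseteq[N]$. On the other hand, $\sigma=-[q]_N/[q]_{N+1}=(s-\ell_1)/(1+\ell_0)$, so
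\[
|\sigma-s|=\frac{|\ell_1+s\ell_0|}{|1+\ell_0|}\le4\delta(1+s)\le8c^3\eta\le\tfrac14.
\]
The integers $s$ and $\sum_{i\in J}a_i$ differ by at most $1/2$, so they are equal. \qed

\end{document}
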